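# The Kaplan–Yorke Threshold for Inference in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep generative priors rest on the idea that a signal with $k$ latent variables needs few measurements. State evolution gives the reconstruction error for a random network of a given depth, but leaves open how many measurements are needed as the depth grows. This work answers that question for Gaussian networks of width $n$ with a general activation. The threshold is $dn$, where $d$ is the Kaplan–Yorke dimension per neuron. It has an explicit scalar formula and does not depend on $k$. Above the threshold, the output of a deep network can be recovered stably. Below it every estimator fails, even with noise exponentially small in the depth. For first-order algorithms, the same barrier holds without noise and already at depth $O(\log(n/k))$. Finally, when $d$ is small, multi-layer message passing succeeds with $(d+O(d^2))n$ measurements.

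## I. Introduction

We study the recovery of a signal produced by an $L$ layer network,
$$
z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\phi(z_\ell),\qquad \ell=1,\dots,L, \tag{1a}
$$
$$
y=Ax_L+\sigma w. \tag{1b}
$$
The input $x_0$ has dimension $n_0=k\le n$, the other layers have width $n_\ell=n$, and $y\in\mathbb R^m$. The task is to estimate the signal $x_L$, or the input $x_0$, from $y$, $A$ and the network parameters.

Throughout, $G\sim\mathcal N(0,1)$. The activation $\phi$ is non-constant and $\Lambda$-Lipschitz, with $q:=\mathbb E\phi(G)^2\le1$. All entries of $W_\ell$, $A$, $b_\ell$, $x_0$ and $w$ are independent centered Gaussians, with variances $1/n_{\ell-1}$, $1/n$, $1-q$, $q$ and $1$. This scaling gives the pre-activations unit variance. Gains and mean biases are absorbed in $\phi$. We take $0\le\sigma\le1$.

Pandit, Sahraee, Rangan and Fletcher [1], [2] analyze MAP inference in such networks through the state evolution (SE) of the ML-VAMP algorithm. Their aim is to express the error in terms of the architecture. The related ML-AMP algorithm is due to Manoel et al. [3], with SE proved in [4]. In these works $L$ is fixed, and the answer is an implicit system whose size grows with $L$. Aubin et al. [5] solve it numerically for a few layers.

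Other approaches give scaling laws. Bora et al. [6] show that about $kL$ measurements suffice, up to logarithms. The lower bounds in [7], [8] use specially constructed networks. Jalal et al. [9] express the requirement for a general prior through a covering number, without sharp constants. The efficient guarantees in [10], [11] concern ReLU networks without biases and with widths at least $k\cdot\mathrm{poly}(L)$. The effect of depth on recovering the input of a ReLU network is studied in [12].

This work identifies the exact threshold at large depth. It is a number $d\in[0,1]$, defined in (5) from the law of $\phi'(G)$ alone. There are three results.

1. Stable recovery of $x_L$ is possible when $m/n>d$ and impossible when $m/n<d$ (Theorem 1). The converse covers all estimators, including MAP.
2. First-order methods fail when $m/n<d$, even at depths where far fewer measurements determine the signal (Theorem 2).
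3. For small $d$, ML-AMP succeeds when $m/n>d+O(d^2)$, with a noise sensitivity independent of depth (Theorem 3).

The number $d$ is positive exactly in the chaotic phase of [13]. It is the large-width form of the dimension introduced by Kaplan and Yorke [14], which has been computed numerically for recurrent networks in [15]. Ledrappier and Young [16] proved the Kaplan–Yorke formula for random diffeomorphisms of a fixed manifold, at infinite time and vanishing scale. Wu and Verdú [17] identified information dimension as the compressed sensing threshold for i.i.d. signals. Theorem 1 is in the spirit of these two results. It requires estimates at finite depth that are uniform in $n$, for maps that need not be smooth or invertible. Theorems 2 and 3 show that the same dimension governs the SE, and hence efficient inference.

## II. First-Order Methods and State Evolution

In the large system limit (LSL), $L$ and $\sigma$ are fixed, $n\to\infty$, $k/n\to\varepsilon>0$ and $m/n\to\mu>0$. Put $W_{L+1}=A$ and $n_{L+1}=m$. The mean squared error (MSE) is always per component.

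A *first-order method* stores vectors in each space $\mathbb R^{n_\ell}$. It starts with $y$, the biases, and finitely many independent Gaussian vectors. In one step, it applies a polynomially bounded measurable function componentwise to the vectors in one space $\ell$, multiplies by $W_{\ell+1}$ or $W_\ell^{\sf T}$, and stores the product. Its estimate of $x_\ell$ is another such function of the vectors in space $\ell$. The functions and the number of steps are arbitrary, but do not depend on $n$.

This class contains gradient descent and Adam on the MAP objective. It also contains MAP ML-VAMP with preset scalar parameters and with its linear systems solved by polynomial iterations.

For $v\in(0,1]$ and $\gamma\ge0$, consider the scalar channel
$$
Z=\Omega+\sqrt v\,\xi,\qquad X=\phi(Z),\qquad Y=\sqrt\gamma X+\xi',
$$
where $\Omega\sim\mathcal N(0,1-v)$ and $\xi,\xi'\sim\mathcal N(0,1)$ are independent. Define
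$$
F(v,\gamma)=\mathrm{mmse}(X\mid\Omega,Y),\qquad B(v,\gamma)=\frac{v-\mathrm{mmse}(Z\mid\Omega,Y)}{v^2}. \tag{2}
$$
ML-AMP passes posterior means of $X$ forward and posterior means of $Z-\Omega$ backward. Its SE starts from $\gamma_\ell=0$ and alternates the passes
$$
v_1=\frac q{1+q\gamma_0},\qquad v_{\ell+1}=F(v_\ell,\gamma_\ell),\quad \ell=1,\dots,L, \tag{3a}
$$
$$
\gamma_L=\frac{\mu}{v_{L+1}+\sigma^2},\qquad \gamma_{\ell-1}=\alpha_\ell B(v_\ell,\gamma_\ell),\quad \ell=L,\dots,1. \tag{3b}
$$
Here $\alpha_\ell=\lim n_\ell/n_{\ell-1}$. Call a finite pair of sequences $(v,\gamma)$ a *barrier* if it satisfies (3a) with $\le$ and (3b) with $\ge$.

**Proposition 1.** *The following hold almost surely in the LSL.*

*(a) After each forward pass, the MSE of ML-AMP for $x_\ell$ converges to $v_{\ell+1}$.*

*(b) If $(v,\gamma)$ is a barrier, every first-order method has limiting MSE at least $v_{L+1}$ for $x_L$ and at least $q/(1+q\gamma_0)$ for $x_0$.*

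*Proof.* See Appendix A.

This proposition serves as a tool. Part (a) is the SE of [3], [4], and part (b) adapts the single-layer argument of [18].

## III. The Measurement Threshold

Let $\chi=\mathbb E\phi'(G)^2$, $\rho=\mathbb P(\phi'(G)\neq0)$ and $S_0(s)=\mathbb E\log(1+s\phi'(G)^2)$. Define
$$
\Sigma(u)=\inf_{s>0}\{S_0(s)-u\log s\}+u\log u-u,\qquad \Sigma(0)=0, \tag{4}
$$
$$
d=\sup\big(\{0\}\cup\{u>0:\Sigma(u)>0\}\big). \tag{5}
$$
For $0<u<\rho$, the infimum is attained at the solution of $u=sS_0'(s)$, and
$$
\Sigma'(u)=\log S_0'(s). \tag{6}
$$
Thus $\Sigma$ is strictly concave on $[0,\rho)$, with $\Sigma'(0+)=\log\chi$. It equals $-\infty$ for $u>\rho$. It is positive on $(0,d)$ and negative beyond $d$. In particular, $d\le\rho$, and $d>0$ if and only if $\chi>1$.

To leading exponential order, $e^{n\Sigma(u)}$ is the mean factor by which one layer multiplies squared volumes of dimension $un$ (compare [19]). So $dn$ is the dimension at which volumes stop growing, which is the definition in [14].

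Theorem 1 uses two assumptions. The first holds for ReLU, leaky ReLU, sigmoid, tanh and GELU.

**Assumption 1.** Finitely many breakpoints divide $\mathbb R$ into open intervals. On each, $\phi'$ is continuous and is either identically zero or never zero.

**Assumption 2.** Either $L$ is fixed, or $\log L=o(n)$ and the variance map $\psi(t)=1-q+\mathbb E\phi(\sqrt tG)^2$ satisfies $|\psi'(1)|<1$.

**Theorem 1.** *Under Assumptions 1 and 2, let $n,k\to\infty$ and $m/n\to\mu>0$. The noise level may depend on $n$.*

*(a) If $\mu<d$, there are $c,C>0$ depending only on $\phi,\mu$ with the following property. If $\sigma>0$ and $kL\ge Cn\log(e/\sigma)$, every estimator $\hat x$ satisfies*
$$
\mathbb P\big(\|\hat x-x_L\|^2\le cn\big)\to0.
$$

*(b) If $\mu>d$ and $0<a<1-d/\mu$, there are $c,C>0$ depending only on $\phi,\mu,a$, and an estimator $\hat x$, such that*
$$
\mathbb P\big(\|\hat x-x_L\|\le C(\sigma+e^{-cL})^a\sqrt n\big)\to1.
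$$

*Proof.* See Appendices B and C.

The error in (a) does not shrink with $\sigma$. Thus, letting $n\to\infty$, then $L\to\infty$, then $\sigma\to0$, the optimal error vanishes for $\mu>d$ and stays positive for $\mu<d$. This holds for every latent ratio $\varepsilon$, whether above or below $d$.

## IV. Efficient Inference in the Large System Limit

The next two results do not need Assumption 1.

**Theorem 2.** *Let $0<\mu<d$. There are $c,C>0$ and $\lambda\in(0,1)$, depending only on $\phi,\mu$, such that the following holds in the LSL whenever $\varepsilon\ge C\lambda^L$. For every $\sigma\ge0$, every first-order method has limiting MSE at least $c$ for $x_L$, and at least $q-C\lambda^L/\varepsilon$ for $x_0$.*

*Proof.* See Appendix D.

The zero estimate of $x_0$ has MSE $q$, so the gain over it decays exponentially with depth. The theorem also gives an exponential gap between statistical and first-order recovery. For $\varepsilon=C\lambda^L$ and $\sigma=0$, exhaustive search reaches any fixed accuracy at rate $\mu=O(L\lambda^L)$, by the Lipschitz bound of [6]. First-order methods need a rate approaching $d$.

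**Theorem 3.** *There are $d_0,C_0>0$ depending only on $\Lambda$ such that the following holds. Suppose $d\le d_0$ and $d+C_0d^2<\bar d<\mu$. Let $v_\ell$ be the limits of the SE (3) as the number of passes grows. There are $c,C,\varepsilon_0>0$ depending only on $\phi,\bar d,\mu$ such that:*

*(a) For all $\varepsilon$, $\sigma$ and $L$,*
$$
v_{L+1}\le\max\Big\{\frac{\bar d}{\mu-\bar d}\,\sigma^2,\ Ce^{-cL}\Big\}.
$$

*(b) If also $\mathbb E\phi'(G)\ne0$ and $\varepsilon\le\varepsilon_0$, the term $Ce^{-cL}$ can be dropped, and $v_1\le C^L\sigma^2$.*

*Proof.* See Appendix E.

The first term in (a) is the error of least squares on a known subspace of dimension $\bar dn$. When $d$ is small, Theorems 1–3 therefore place the statistical and algorithmic thresholds within a factor $1+O(d)$ of each other. They also give a dichotomy for activations with $\mathbb E\phi'(G)\neq0$. Noiseless first-order recovery of the input, at all depths and at a rate that vanishes with $\varepsilon$, is possible if and only if $\chi\le1$.

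The mechanism resembles threshold saturation in spatial coupling [20], [21], with the layers as the coupled chain. Fixed points of (3) are critical points of a potential. In that potential, an unresolved layer costs zero, while an accurately resolved layer costs at best about $\Sigma(\mu)$. The two costs cross at $\mu=d$.

## V. Numerical Examples

Take $\phi(z)\propto\max\{z-t,0\}$ with $q=1$, so that a fraction $\rho=\mathbb P(G>t)$ of the units is active. Then $\chi=\rho/\mathbb E(G-t)_+^2$ and
$$
\Sigma(u)=u\log\chi-u-(\rho-u)\log(1-u/\rho).
$$
Solving $\Sigma(d)=0$ gives these rounded values.

| $\rho$ | 0.50 | 0.45 | 0.40 | 0.30 | 0.20 |
|---|---|---|---|---|---|
| $\chi$ | 1 | 1.10 | 1.22 | 1.50 | 1.89 |
| $d$ | 0 | 0.08 | 0.14 | 0.19 | 0.17 |

At the 40% activity used in [1], a deep network of this form needs about $0.14n$ measurements, however small $\varepsilon$ is. As $\rho\uparrow1/2$, we have $d\sim1-2\rho$.

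For $\phi(z)\propto\tanh(gz)$ with $q=1$, the variance map is stable, so Theorem 1 allows any depth $e^{o(n)}$. Here $d>0$ for all $g>0$, and $d\sim 8g^4/3$ as $g\to0$.

## Conclusions

At large depth, the number of measurements required by a Gaussian generative network is its Kaplan–Yorke dimension. The statistical threshold is exact. The algorithmic results take $n\to\infty$ before the depth and the number of iterations, and the upper bound leaves a gap $O(d^2)$ and requires small $d$. It remains open whether exact MAP estimation attains $d$, and how the results extend to the rotationally invariant weights of [1].

## Appendix A: Proof of Proposition 1

In the appendices, $c$ and $C$ are positive constants that may change between occurrences.

### A. The scalar channel

Let $S(v,\gamma)=2I(Z;Y\mid\Omega)$. Observing $\Omega$ is equivalent to observing $Z$ in Gaussian noise at SNR $1/v-1$. In a Gaussian channel with side information, the SNR derivative of the mutual information is half the MMSE. The derivative of the MMSE is minus the mean squared posterior variance [22]. Hence
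$$
\partial_\gamma S=F,\qquad \partial_vS=B,\qquad \frac{\partial B}{\partial(1/v)}=\mathbb E\Big(1-\frac{\mathrm{Var}(Z\mid\Omega,Y)}v\Big)^2\ge0.
$$
These identities and data processing give the following properties.

- $F$ is positive, nondecreasing in $v$, and strictly decreasing to zero in $\gamma$.
- $B$ is nonincreasing in $v$ and nondecreasing in $\gamma$.
- $S$ is nondecreasing and concave in each variable.

If $a_j$ are the normalized Hermite coefficients of $\phi$, then
$$
h(v):=F(v,0)=\sum_{j\ge1}a_j^2\big(1-(1-v)^j\big),\qquad h'(0)=\chi,\quad h(1)\le q. \tag{7}
$$
Concavity gives
$$
B(v,\gamma)\le S(v,\gamma)/v\le\gamma h(v)/v\le\chi\gamma. \tag{8}
$$

### B. Limits of first-order methods

We use Yang's master theorem [23, Thm. 2.10, Rem. 2.12, App. F]. Consider a fixed program of polynomially bounded componentwise maps and products with independent Gaussian matrices or their transposes. Empirical averages of polynomially bounded functions of its vectors converge almost surely to expectations of limiting variables. For a matrix $W$ with our scaling and aspect ratio $\alpha$, these variables obey the following rules.

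- The limit of $Wu$ is $\mathsf G(U)$ plus a linear combination of the limits of vectors previously multiplied by $W^{\sf T}$.
- The limit of $W^{\sf T}t$ is $\mathsf H(T)+\alpha\sum_ic_iU_i$. Here the $U_i$ were previously multiplied by $W$, and $\sum_ic_i\mathsf G(U_i)$ is the $L^2$ projection of $T$ on the span of the $\mathsf G(U_i)$.
- The families $\mathsf G,\mathsf H$ are centered Gaussian, with covariances $\mathbb EUU'$ and $\alpha\mathbb ETT'$. All families are independent of each other and of the initial vectors.

Apply this to (1) followed by the method. At any time, let $\mathcal U_\ell$ and $\mathcal V_\ell$ be the spans of the limits of the vectors that the method has multiplied by $W_\ell$ and $W_\ell^{\sf T}$, respectively. Set
$$
\tilde v_\ell=\mathrm{dist}^2(X_{\ell-1},\mathcal U_\ell),\qquad \Omega_\ell=\mathbb E[Z_\ell\mid b_\ell,\mathsf G_\ell(\mathcal U_\ell)].
$$
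Then $Z_\ell-\Omega_\ell\sim\mathcal N(0,\tilde v_\ell)$. After known terms are subtracted, a backward product reveals
$$
\mathsf H_\ell(T)+\beta(T)X_{\ell-1},\qquad \beta(T)=\alpha_\ell\,\mathbb E[T(Z_\ell-\Omega_\ell)]/\tilde v_\ell.
$$
This formula for $\beta(T)$ remains valid at later times. Indeed, $T$ depends on $\mathsf G_\ell$ only through variables present when it was formed, so its projection does not change.

Together, the backward products form a Gaussian channel for $X_{\ell-1}$ with SNR
$$
\tilde\gamma_{\ell-1}=\alpha_\ell\,\|\mathrm{proj}_{\mathcal V_\ell}(Z_\ell-\Omega_\ell)\|^2/\tilde v_\ell^2.
$$
So the information stored in a hidden space $\ell$ is equivalent to the scalar channel with parameters $(\tilde v_\ell,\tilde\gamma_\ell)$. The elements of $\mathcal U_{\ell+1}$ and $\mathcal V_\ell$ are functions of this information. A forward or backward step therefore produces, respectively,
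$$
\tilde v_{\ell+1}\ge F(\tilde v_\ell,\tilde\gamma_\ell),\qquad \tilde\gamma_{\ell-1}\le\alpha_\ell B(\tilde v_\ell,\tilde\gamma_\ell),
$$
and changes no other parameter. The two end spaces give the boundary updates in (3) in the same way. In particular, all $\tilde v_\ell$ stay positive.

Equality holds when the step uses the posterior mean of $X_\ell$ or of $Z_\ell-\Omega_\ell$. These means grow at most linearly because $\phi$ is Lipschitz. This proves (a).

For (b), initially $\tilde v_\ell=q\ge v_\ell$ and $\tilde\gamma_\ell=0\le\gamma_\ell$. By monotonicity, every step preserves $\tilde v\ge v$ and $\tilde\gamma\le\gamma$. ∎

## Appendix B: Proof of Theorem 1(a)

We bound negative moments of the distance between two trajectories. This device is standard for random dynamical systems [24].

### A. Typical trajectories

Call an input *regular* if $|\|x_\ell\|^2/n_\ell-q|\le\zeta_n$ for $0\le\ell\le L$. Call the true trajectory *typical* if its input is regular and, in every layer, the empirical law of $(z_{\ell i}-b_{\ell i},b_{\ell i})$ is within Prokhorov distance $\zeta_n$ of $\mathcal N(0,q)\otimes\mathcal N(0,1-q)$.

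If $\zeta_n\to0$ slowly enough, the trajectory is typical with probability tending to one. For fixed $L$, this is the law of large numbers. Otherwise, $\psi$ maps each small closed interval centered at 1 into its interior. The pairs are i.i.d. given $x_{\ell-1}$, so at any small fixed tolerance each layer fails with probability at most $e^{-cn}$, by Bernstein's inequality.

Let $\mathcal T$ be generated by $x_0$ and all $z_\ell,b_\ell$. Gaussian conditioning gives
$$
W_\ell=\tilde W_\ell+(z_\ell-b_\ell-\tilde W_\ell x_{\ell-1})x_{\ell-1}^{\sf T}/\|x_{\ell-1}\|^2, \tag{9}
$$
where the $\tilde W_\ell$ are independent copies of the weights, independent of $\mathcal T$.

Run an independent input $x_0'$ through the same network. Let $\Delta_\ell=\mathrm{dist}^2(x'_\ell,\mathbb Rx_\ell)/n_\ell$. Set $\Delta_\ell=\infty$ from the first layer at which $x'$ violates the norm condition.

### B. One layer

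**Lemma 1.** *For $0<p<d$, there are $\theta\in(0,1)$ and $\bar\Delta>0$ such that, for large $n$, typical trajectories, all $\ell$ and all $r>0$,*
$$
\mathbb P\big(\Delta_\ell\le r\min(\Delta_{\ell-1},\bar\Delta)\mid\mathcal T,x'_0,\dots,x'_{\ell-1}\big)\le(\theta r)^{pn/2}.
$$

*Proof.* We may assume $v:=\Delta_{\ell-1}\le2$, and $v>0$ almost surely by induction. By (9),
$$
x'_\ell=\phi(\omega+\sqrt v\,g),\qquad \omega=\alpha(z_\ell-b_\ell)+b_\ell,
$$
where $g$ is a fresh standard Gaussian vector and $\alpha x_{\ell-1}$ is the projection of $x'_{\ell-1}$. When $v$ is small, the norm conditions force $|\alpha|$ to be close to 1. The empirical law of $\omega$ is then close to $\mathcal N(0,1)$.

We first bound $\mathbb P(\Delta_\ell\le rv)$. On the event $\|g\|^2\le nR$, the vector $x'_\ell$ is within $\Lambda\sqrt{nRv}$ of $\phi(\omega)$. If also $\Delta_\ell\le rv$, then for $\eta\in(0,1]$ it is within $(1+\eta)\sqrt{nrv}$ of one of at most $C(1+\sqrt{R/r})/\eta$ fixed points $u\in\mathbb Rx_\ell$. For each such point and each $s>0$, this has probability at most
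$$
e^{(1+\eta)^2srn/2}\prod_{i=1}^nf_i,\qquad f_i=\mathbb E\exp\Big(-\frac{s(\phi(\omega_i+\sqrt vG)-u_i)^2}{2v}\Big)\le1. \tag{10}
$$

*Small $r$.* Fix $p'\in(p,\rho)$. Let $E$ be the finite set consisting of the values of $\phi$ at its breakpoints, its finite limits at $\pm\infty$, and their negatives. Then $\mathbb P(\phi(G)\notin E)=\rho$.

For small $r$, the norm conditions let us keep only points $u=\alpha'x_\ell$ with $|\alpha'|$ close to 1. By typicality, there is a fixed compact set $K$ disjoint from $E$ that contains at least $p'n$ coordinates of each such point.

For $u_i\in K$ and small $t$, Assumption 1 shows that $\{z:|\phi(z)-u_i|\le t\}$ has length at most $Ct$. Hence
$$
\mathbb P(|\phi(\omega_i+\sqrt vG)-u_i|\le t)\le Ct/\sqrt v\qquad\text{for all }t>0,
$$
and so $f_i\le C/\sqrt s$. Take $R=s=1/r$ and $\eta=1$. For some $r_0\in(0,1)$, all $r\le r_0$ and all $v\le2$, we get
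$$
\mathbb P(\Delta_\ell\le rv)\le e^{-n/(4r)}+(C/r)e^{2n}(Cr)^{p'n/2}\le(r/2)^{pn/2}. \tag{11}
$$

*The range $r_0\le r\le2$.* Take $s=p/r$. As $v\to0$, the supremum of $f_i$ over $u_i$ tends to $(1+s\phi'(\omega_i)^2)^{-1/2}$. The convergence is uniform for these $s$ and for $\omega_i$ in compact sets avoiding the breakpoints. Therefore
$$
\prod_if_i\le e^{-n(S_0(s)-\eta)/2}
$$
when $v\le v_\circ(\eta)$ and $n$ is large. By (4), $S_0(s)-p\ge\Sigma(p)-p\log r$, and $\Sigma(p)>0$. Taking $\eta$ small and $R$ large gives
$$
\mathbb P(\Delta_\ell\le rv)\le(\theta r)^{pn/2}
$$
for some $\theta\in(1/2,1)$ and all $v\le v_\circ$. This bound is trivial for $r>2$.

Finally, put $\bar\Delta=\theta r_0v_\circ$. The case $v\le v_\circ$ is done. For $v>v_\circ$, only $r<1/\theta$ matters, and (11) applies with $r\theta r_0$ in place of $r$. ∎

### C. Many layers

**Lemma 2.** *Let $D=\|x'_L-x_L\|^2/n$. For $0<p<d$, large $n$, typical trajectories and $0<r\le1$,*
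$$
\mathbb P(x_0'\text{ regular},\ D\le r\mid\mathcal T)\le(Cr)^{pn/2}+C^ke^{-ckL}.
$$

*Proof.* Apply Lemma 1 with some $p_1\in(p,d)$, and put $T_\ell=\min(\Delta_{\ell-1},\bar\Delta)/\Delta_\ell$. For $0<t\le pn/2$ and large $n$, integrating the tail gives
$$
\mathbb E[T_\ell^t\mid\text{past}]\le\frac{\theta^t}{1-2t/(p_1n)}\le\theta^{t/2}.
$$
Unrolling the definition of $T_\ell$,
$$
\frac1{\Delta_L}=\max\Big\{\frac1{\Delta_0}\prod_{\ell=1}^LT_\ell,\ \frac1{\bar\Delta}\max_{1\le j\le L}\prod_{\ell=j}^LT_\ell\Big\}.
$$
For the first term, use Markov's inequality with $t=pk/4$. Since $\Delta_0$ is at least $q/k$ times a chi-squared variable with $k-1$ degrees of freedom, $\mathbb E\Delta_0^{-t}\le C^k$. For the other terms, use $t=pn/2$ and sum the geometric series in $j$. The lemma follows because $D\ge\Delta_L$ for regular $x_0'$. ∎

### D. Estimation error

Fix $p\in(\mu,d)$ and $\eta\in(0,1)$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$, and define
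$$
P(y)=\mathbb E_{x'_0}\varphi_\sigma(y-Ax'_L),\qquad Q=\mathbb E_{x'_0}\big[\varphi_\sigma(y-Ax'_L);\ x_0'\text{ regular},\ D\le\eta\big].
$$
The function $P$ is the density of $y$ given $A$ and the network. With high probability, $y$ lies in the ball of radius $\sqrt{3m}$, whose volume is at most $C^n$. Hence $P(y)\ge e^{-C_1n}$ with high probability, for some $C_1>0$ depending only on $\mu$.

Averaging $\varphi_\sigma(y-Ax_L')$ over $A$ and $w$ gives $(2\pi(D+2\sigma^2))^{-m/2}$. Integration by parts and Lemma 2 then yield, on typical trajectories,
$$
\mathbb E[Q\mid\mathcal T]\le C^n\eta^{(pn-m)/2}+\sigma^{-m}C^ke^{-ckL}.
$$
Choose $\eta$ small, independently of $\sigma$, and take the constant in the depth condition large. The right side is then at most $e^{-2C_1n}$. Since $Q\le P(y)$, it follows that $\mathbb E[Q/P(y)]\to0$.

Let $\pi_n$ be the probability that $x_0$ is regular and $\|\hat x-x_L\|^2\le\eta n/4$. Given the data, the true input and a posterior sample are i.i.d. By Jensen's inequality, both satisfy this condition with probability at least $\pi_n^2$. Their outputs are then within squared distance $\eta n$. Thus $\pi_n^2\le\mathbb E[Q/P(y)]\to0$. ∎

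## Appendix C: Proof of Theorem 1(b)

We adapt the covering method of Douady and Oesterlé [25], keeping the constants uniform in $n$. Fix $d<p_1<p<(1-a)\mu$.

### A. Volumes

There is $\beta>0$ such that $\Sigma(u)<\beta(p_1-u)$ on $[0,1]$. If $d<\rho$, use the tangent at a point of $(d,\min(p_1,\rho))$. If $d=\rho$, take $\beta$ large. By compactness, finitely many values of $s$ in (4) witness this strict inequality.

Let $D_\ell=\mathrm{Diag}(\phi'(z_\ell))$, and let $e_i$ denote the $i$th elementary symmetric polynomial. We have $e_i(D_\ell^2)\le s^{-i}\det(I+sD_\ell^2)$. On typical trajectories, $n^{-1}\log\det(I+sD_\ell^2)\to S_0(s)$ uniformly in $\ell$. Stirling's bound now gives, for large $n$,
$$
i!\,n^{-i}e_i(D_\ell^2)\le e^{\beta(p_1n-i)},\qquad 0\le i\le n. \tag{12}
$$

Consider a block $\Phi$ of $J$ consecutive square layers. Let $M$ be its Jacobian at the true point $x$. Let $\tilde M$ be the same product with each $W_\ell$ replaced by $\tilde W_\ell$ from (9).

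Distinct $i\times i$ minors of $\tilde W_\ell$ are uncorrelated and have second moment $i!\,n^{-i}$. With $\theta=e^{-\beta J/2}$, the Cauchy–Binet formula and (12) give
$$
\mathbb E\big[\det(I+\theta^{-2}\tilde M\tilde M^{\sf T})\mid\mathcal T\big]
=\sum_i\binom ni\theta^{-2i}\prod_\ell\frac{i!\,e_i(D_\ell^2)}{n^i}\le2^n\theta^{-2p_1n}.
$$
Except with probability $e^{-cn}$, the determinant is at most $4^n\theta^{-2p_1n}$ and all matrices $W_\ell,\tilde W_\ell$ in the block have norm at most 3. Since $M-\tilde M$ has rank at most $J$, interlacing shows that replacing $\tilde M$ by $M$ changes the determinant by a bounded factor.

By comparison of volumes, the image of the unit ball under $M$ can be covered by
$$
8^{n/2}\det(I+\theta^{-2}MM^{\sf T})^{1/2}\le 6^n\theta^{-p_1n} \tag{13}
$$
balls of radius $\theta$, for large $n$.

### B. The nonlinear remainder

Let $\|h\|\le r\sqrt n$. The remainder $\Phi(x+h)-\Phi(x)-Mh$ is a sum of $J$ terms. Each is a fixed matrix of norm at most $C_J$ applied to
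$$
\phi(z_\ell+t_\ell)-\phi(z_\ell)-D_\ell t_\ell,\qquad \|t_\ell\|\le C_Jr\sqrt n.
$$

Fix $\eta>0$. All but $\eta n/2$ coordinates of $z_\ell$ lie in a fixed compact set avoiding the breakpoints. All but $\eta n/2$ coordinates of $t_\ell$ have size at most $C_Jr\sqrt{2/\eta}$. For $r\le r_0(J,\eta)\le1$, uniform continuity of $\phi'$ therefore places the displayed vector within $\eta r\sqrt n$ of an $\eta n$-sparse vector of norm at most $C_Jr\sqrt n$.

These sparse vectors have an $\eta r\sqrt n$-net of size at most $\exp(Cn\eta\log(C_J/\eta))$. For small $\eta$, the set of all remainders is thus covered by $e^n$ balls of radius $\theta r\sqrt n$.

Choose $J$ so large that $\vartheta:=4\theta<1$ and $6e\,\theta^{-p_1}\le\vartheta^{-p}$. Call a point *good* for the block if, for all $r\le r_0$, the image of its ball of radius $r\sqrt n$ can be covered by $\vartheta^{-pn}$ sets of diameter at most $\vartheta r\sqrt n$. This property depends only on the point and the network. By (13) and a union bound, the true trajectory is good for all blocks with high probability.

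### C. The estimator

Let $j$ be the largest integer with $jJ\le L-1$ and $r:=\vartheta^j\ge\sigma$. Then $r\le C(\sigma+e^{-cL})$.

Cover the ball of radius $2\sqrt n$ in layer $L-jJ$ by $C^n$ sets of diameter $r_0\sqrt n$. At each block, discard the sets with no good point and cover the images of the others. Choose one point from each final set. The resulting set $\mathcal C$ depends only on the network and has at most $C^nr^{-pn}$ points. With high probability, one of them is within $r\sqrt n$ of $x_L$.

Let $\hat x$ minimize $\|y-Au\|$ over $u\in\mathcal C$. The nearest point has residual at most $2r\sqrt m$ with high probability. A point at distance at least $R\sqrt n$ from $x_L$ has so small a residual with probability at most $(Cr/R)^m$. For $R=C'r^a$ with $C'$ large, the union bound tends to zero, because $(1-a)m>pn$ for large $n$. ∎

## Appendix D: Proof of Theorem 2

We construct a barrier by minimizing a potential, as is done for coupled scalar recursions in [21].

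Since $\chi>1$, the function $h$ in (7) is strictly concave. It has a unique fixed point $v_*\in(0,q]$, with $h'(v_*)<1$ and $h(v)>v$ on $(0,v_*)$. For $v,v'\in(0,v_*]$, put
$$
R(v,v')=\max_{\gamma\ge0}\{S(v,\gamma)-\gamma v'\}\ge0.
$$
The maximizer is unique. It is zero if $v'\ge h(v)$, and otherwise solves $F(v,\gamma)=v'$. The envelope theorem gives $\partial_vR=B(v,\gamma)$ and $\partial_{v'}R=-\gamma$.

**Lemma 3.** *For $0<p<d$, there is $\eta\in(0,v_*/2]$ such that*
$$
R(v,v')\ge p\log\frac{\min(v,\eta)}{\min(v',\eta)}.
$$

*Proof.* For almost every $\omega$, the quotient $(\phi(\omega+\sqrt v\xi)-\phi(\omega))/\sqrt v$ tends to $\phi'(\omega)\xi$ in $L^2$ as $v\to0$. Gaussian-channel mutual information is continuous under $L^2$ convergence of the input [26]. By bounded convergence, $S(v,s/v)\to S_0(s)$. Monotonicity in $s$ makes this uniform on compact sets.

The concave functions $t\mapsto S(tv,s/v)$ converge to $S_0(ts)$, so their derivatives converge as well:
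$$
vB(v,s/v)\to sS_0'(s). \tag{14}
$$

We claim that, for small $\eta$, all $v\le\eta$ and all $s>0$,
$$
S(v,s/v)-p\log s+p\log p-p\ge0. \tag{15}
$$
For $s\le p/e$, this follows from $S\ge0$. Choose $s_1>p/e$ with $s_1S_0'(s_1)>p$, which is possible since $p<\rho$. On $[p/e,s_1]$, the claim follows from uniform convergence and $\Sigma(p)>0$.

For $s>s_1$, put $\gamma=s/v$. By (14), for $s_1/\gamma\le u\le v$,
$$
B(u,\gamma)\ge B(u,s_1/u)\ge p/u.
$$
Integration gives $S(v,\gamma)\ge S(s_1/\gamma,\gamma)+p\log(s/s_1)$. This reduces (15) to the case $s=s_1$.

Taking $\gamma=p/v'$ now shows that $R(v,v')\ge p\log(v/v')$ for $v\le\eta$. The lemma follows because $R$ is nonnegative and nondecreasing in $v$. ∎

### A. Minimizing the potential

Fix $p\in(\mu,d)$ and $v_1=v_*/2$. Minimize
$$
\Psi=\sum_{\ell=1}^LR(v_\ell,v_{\ell+1})+\mu\log v_{L+1}
$$
over $v_2,\dots,v_{L+1}\in(0,v_*]$. The constant choice $v_*$ gives $\Psi\le0$. The bound in Lemma 3 telescopes to
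$$
\sum_{\ell\le j}R(v_\ell,v_{\ell+1})\ge p\log(\eta/v_{j+1}). \tag{16}
$$
On $\{\Psi\le0\}$, taking $j=L$ gives $v_{L+1}\ge\eta^{p/(p-\mu)}$. Hence $\sum_\ell R\le C_1$, and (16) gives $v_\ell\ge v_{\min}>0$ for all $\ell$. Both constants are independent of $L$. In particular, a minimizer exists.

Let $\gamma_\ell$ be the maximizer in $R(v_\ell,v_{\ell+1})$ at this minimizer. Every free coordinate can be decreased, so
$$
\gamma_L\ge\mu/v_{L+1},\qquad \gamma_{\ell-1}\ge B(v_\ell,\gamma_\ell),\quad 2\le\ell\le L. \tag{17}
$$
Equality holds whenever the coordinate is below $v_*$. If it equals $v_*$, the left side is zero, so equality holds again. Set $\gamma_0=B(v_1,\gamma_1)/\varepsilon$.

### B. Decay toward the input

Choose $\bar v\in(v_{\min},v_*)$ and $\lambda$ with $h'(\bar v)<\lambda<1$. As $\gamma\to0$, the concave functions $S(\cdot,\gamma)/\gamma$ converge to $h$, so $B(\bar v,\gamma)/\gamma\to h'(\bar v)$. We can therefore choose $\bar\gamma,c>0$ such that
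$$
B(v,\gamma)\le\lambda\gamma\quad(v\ge\bar v,\ \gamma\le\bar\gamma),\qquad F(v,\bar\gamma)\ge\min(v+c,\bar v)\quad(v\ge v_{\min}).
$$

A layer with $\gamma_\ell>\bar\gamma$ contributes at least $S(v_\ell,\bar\gamma)-\bar\gamma F(v_\ell,\bar\gamma)$ to $\sum R$. This quantity is bounded away from zero on $[v_{\min},v_*]$, so the number of such layers is bounded.

The other layers form a bounded number of runs. Within a run, $v_{\ell+1}\ge\min(v_\ell+c,\bar v)$. Thus $B(v_\ell,\gamma_\ell)\le\lambda\gamma_\ell$ at all but a bounded number of layers. Using (8) at the exceptions, and equality in (17), gives
$$
\gamma_0\le C\lambda^L/\varepsilon.
$$

If $\varepsilon\ge C\lambda^L$, then $v_1\le q/2\le q/(1+q\gamma_0)$. Also, $v_{\ell+1}=F(v_\ell,\gamma_\ell)$ whenever $\gamma_\ell>0$. If some $\gamma_\ell$ vanishes, all earlier ones vanish. In that case, reset $v_\ell=v_*$ at the indices $\ell\ge1$ with $\gamma_\ell=0$. The result is a barrier for every $\sigma$, and Proposition 1(b) completes the proof. ∎

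## Appendix E: Proof of Theorem 3

By monotonicity in $\sigma$, it suffices to treat $\sigma>0$. The SE is monotone, and its precisions are bounded by (8). It therefore converges to a fixed point with all $v_\ell>0$.

Let $\kappa=\mathbb E\phi'(G)^4$. If $d>0$, set $\tau=\chi-1$. In (6), we have $S_0'(s)\ge\chi-\Lambda^2u$, so $\tau\le\Lambda^2d$ is small. Also $1\le\kappa\le\Lambda^4$. Expanding (6) gives $\Sigma'(u)=\tau-\kappa u+O(\tau^2+u^2)$, and hence
$$
d=2\tau/\kappa+O(\tau^2). \tag{18}
$$
In this case, the constants $C$ in Parts A and B below depend only on $\Lambda$. If $d=0$, let $\tau>0$ be a small free parameter and allow these constants to depend on $\phi$. In both cases, $\chi\le1+\tau$.

### A. Inequalities for one layer

Put $\delta_\ell=\gamma_\ell v_{\ell+1}$ for $\ell\ge1$, and $\delta_0=\varepsilon\gamma_0v_1\le\varepsilon$. For a given layer, abbreviate
$$
v=v_\ell,\quad v'=v_{\ell+1},\quad s=\gamma_\ell v,\quad \delta=\delta_{\ell-1}=vB(v,\gamma_\ell),\quad \delta'=\delta_\ell=sv'/v.
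$$
Let $V=\mathrm{Var}(X\mid\Omega)/v$ and $H=\mathbb E[\phi'(Z)\mid\Omega]=\mathrm{Cov}(X,Z\mid\Omega)/v$. Then $H^2\le V\le\Lambda^2$, $\mathbb EV=h(v)/v$ and $\mathbb EH^2=h'(v)$. Estimators that are linear in $Y$ give
$$
\frac{v'}v\le\mathbb E\frac V{1+sV},\qquad \delta\ge\mathbb E\frac{sH^2}{1+sV}\ge\frac{s\,h'(v)}{1+\Lambda^2s}. \tag{19}
$$

Define $g(v)=\chi-h(v)/v$ and $\pi=vg'(v)=\mathbb E(V-H^2)$. By (7), $h'$ is convex and nonincreasing. So $g$ is concave and nondecreasing with $g(0)=0$, and $0\le\pi\le g(v)$.

We have $\mathbb E(\phi'(Z)-H)^2=g(v)+\pi\le2g(v)$. Taylor's theorem for $t^4$ then gives $\mathbb EV^2\ge\mathbb EH^4\ge\kappa-12\Lambda^2g(v)$. Combining these facts with (19),
$$
\delta'\le\delta+s\pi,\qquad \frac{v'}v\le1+\tau-g(v)-\kappa t+Ct(g(v)+t)\quad(0\le t\le s). \tag{20}
$$
In particular, $v'/v\le1+\tau$. Therefore
$$
s\ge\frac{\delta'}{1+\tau},\qquad g(v')\le g(v)+\pi\Big(\frac{v'}v-1\Big)\le(1+\tau)g(v). \tag{21}
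$$

### B. An invariant region

Let $U_\ell=\kappa\delta_{\ell-1}/2+g(v_\ell)$ and $T=\tau+K\tau^2$. Take $K$ large compared with the constants $C$, and then $\tau$ small enough that $T\le2\tau$. We claim that
$$
U_\ell\le T\quad\Longrightarrow\quad U_{\ell+1}\le T. \tag{22}
$$
If $U_\ell\le T$, then $g(v),\delta\le C\tau$ and $h'(v)\ge\chi-4\tau$. By (19), $s\le C\tau$. Using (20) with $t=s$, and then (21),
$$
U_{\ell+1}-U_\ell\le\pi\big(\tau-g(v)-\kappa s/2+C\tau^2\big)\le\pi\big(\tau-U_{\ell+1}+C\tau^2\big).
$$
If $U_{\ell+1}>T$, the right side is nonpositive and the left side is positive. This proves (22).

Next, $v_{\ell+1}\le h(v_\ell)$, and $g$ tends to $(\chi-1)_+$ along the iterates of $h$ started at 1. So there is $J$, depending only on $\phi$ and $\tau$, such that $g(v_\ell)\le\tau+\tau^2$ for $\ell>J$.

Suppose that $\ell>J$ and $U_{\ell+1}>T$. By (21), we may take
$$
t=\frac{2(T-g(v'))}{\kappa(1+\tau)}\in(0,C\tau]
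$$
in (20). This gives
$$
v'/v\le1+\tau+g(v)-2T+C\tau^2\le1-\tau^2. \tag{23}
$$

### C. The error bounds

If $d>0$, (18) gives $2T/\kappa\le d+C_0d^2<\bar d$. If $d=0$, choose $\tau$ so that $2T/\kappa<\bar d$.

If $U_{L+1}\le T$, then
$$
\frac{\mu v_{L+1}}{v_{L+1}+\sigma^2}=\delta_L\le\bar d,
$$
which is the first bound in (a). Otherwise, (22) shows that $U_\ell>T$ for every $\ell$. Then (23) gives $v_{L+1}\le(1-\tau^2)^{L-J}$. This proves (a).

For (b), we have $h'\ge a_1^2=(\mathbb E\phi'(G))^2>0$. By (19), whenever $\delta$ is small, $s\le2\delta/a_1^2$ and $\delta'\le\chi s$. Hence $\delta_\ell\le C_J\varepsilon$ for $\ell\le\min(J,L)$ when $\varepsilon$ is small. If $L\ge J$, this gives $U_{J+1}\le T$, and (22) applies from then on.

Thus, for every $L$, we have $\delta_L\le\bar d$ and $s\le1$ in each layer. By (19), $B(v_\ell,\gamma_\ell)\ge a_1^2\gamma_\ell/(1+\Lambda^2)$. Since $\gamma_L=(\mu-\delta_L)/\sigma^2$, it follows that $v_1\le1/\gamma_0\le C^L\sigma^2$. ∎
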